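# A Short Proof of Global Convergence for a Rank-One Fitting Method for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the convergence theorem of Yuan, Wang and Wei for their rank-one method with a norm descent line search. The hypotheses are theirs: the Jacobian is symmetric, bounded and uniformly nonsingular on an open convex set containing the initial level set, and the method generates an infinite sequence. The proof has three features: 1) The updated matrices converge, so it suffices to test one fixed step length at one cluster point; 2) Boundedness of the iterates is proved, where the original argument uses an inequality that can fail; 3) The iterates are shown to converge to a solution, and the rate is linear. This solution is unique in its component of the level set, but not always in the whole level set.

**Keywords:** Rank-One Update, Symmetric Nonlinear Equations, Global Convergence, Line Search

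## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with symmetric Jacobian $J(x)$. We are concerned with the system

$$F(x)=0,\qquad x\in\mathbb R^n. \tag{1}$$

By symmetry, the norm function $\theta(x)=\frac12\|F(x)\|^2$ has gradient $\nabla\theta(x)=J(x)F(x)$. This vector can be approximated from values of $F$ alone by

$$q(x,h)=\frac{F(x+hF(x))-F(x)}{h}=\int_0^1J\big(x+shF(x)\big)F(x)\,ds. \tag{2}$$

The integral extends $q$ continuously to $h=0$, with $q(x,0)=\nabla\theta(x)$.

Li and Fukushima [1] used such quotients in a Gauss-Newton-based BFGS method. Gu, Li, Qi and Zhou [2] obtained a norm descent version, whose line search accepts a step length $t$ at $x$ along $d$ when

$$\psi(x,d,t):=\|F(x+td)\|^2-\|F(x)\|^2+\delta_1t^2\|F(x)\|^2+\delta_2t^2\|d\|^2\le0. \tag{3}$$

Yuan, Wang and Wei [3] combined (2) and (3) with a rank-one update motivated by Xu and Liu [4]. Their main result [3, Theorem 3.1] is that, under Assumption A below, the residuals of a sequence generated by the method tend to zero.

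The proof in [3] is the only one we know. It is prepared by five lemmas. It passes to the limit in the rejected trial step $\alpha_k/r$, compares the result with a second limiting inequality to show that the limiting direction vanishes, and deduces that the gradient vanishes. The analysis in [1] also works with the rejected step, which is used there to estimate $\alpha_k$ from below.

Our proof starts, as in [3], by summing (3). The sum shows that the matrices themselves converge. If the residuals did not tend to zero, the step lengths would tend to zero, and the limiting direction at a cluster point would be an explicit descent direction. One fixed step length then passes (3) strictly at that point, hence also nearby, which is a contradiction. The rejected step, the descent lemma and the two-sided estimates for matrices and directions are not needed. The principle that strict decrease persists near a cluster point is classical; see Polak [5].

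We use one lemma, and only to replace the inequalities (20)–(21) of [3]. These are asserted there without proof and do not follow from Assumption A. A reader who grants them can omit the lemma and the second paragraph of the main proof. The lemma is a level-set form of Hadamard's inversion theorem, and its proof by the Newton flow follows De Marco, Gorni and Zampieri [6] and Ramm [7].

Section 2 recalls the algorithm, and Section 3 proves convergence. Section 4 contains examples that explain how the statement in [3] must be read.

## 2. Algorithm

Write $F_k=F(x_k)$. All vector norms are Euclidean.

**Rank-One Updated Algorithm (ROUA) [3].**

**Step 0:** Take $x_0\in\mathbb R^n$, numbers $r,\delta_0,\delta_1,\delta_2\in(0,1)$ and $\alpha_{-1}>0$, and a symmetric positive definite matrix $B_0$. Put $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise put $d_k=-B_k^{-1}q(x_k,\alpha_{k-1})$.

**Step 2:** Let $\alpha_k$ be the largest $t\in\{1,r,r^2,\dots\}$ with $\psi(x_k,d_k,t)\le0$.

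**Step 3:** Put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4:** Put $B_{k+1}=B_k+\delta_0^2\alpha_k^2F_kF_k^T$.

**Step 5:** Increase $k$ by one and return to Step 1.

**Remark 1.** a) Formula (8) of [3] prints the $\delta_1$ term with the opposite sign. The test (3) is the one used in the proofs there, in formulas (25), (30) and (40). With the printed sign the theorem is false (Example 4.2).

b) As in [3], the theorem concerns a sequence generated by ROUA, so it presupposes that every line search succeeds. This is not automatic (Example 4.1), but a small safeguard ensures it (Remark 2).

## 3. Convergence Analysis

Let $\Omega=\{x:\|F(x)\|\le\|F_0\|\}$, a closed set. The hypothesis of [3] is the following.

**Assumption A.** There are an open convex set $\Omega_1\supset\Omega$ and constants $M\ge m>0$ such that

$$m\|d\|\le\|J(x)d\|\le M\|d\|,\qquad x\in\Omega_1,\ d\in\mathbb R^n.$$

**Lemma 3.1.** Under Assumption A, each connected component $C$ of $\Omega$ contains a zero $x^*$ of $F$ such that

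$$m\|x-x^*\|\le\|F(x)\|,\qquad x\in C. \tag{4}$$

In particular, $x^*$ is the only zero in $C$.

**Proof.** Consider the equation $\dot u=-J(u)^{-1}F(u)$ in $\Omega_1$, with $u(0)=x\in\Omega$. By the inverse function theorem, $y=F(u)$ is a local coordinate system, and in it the equation reads $\dot y=-y$. Hence there is a unique maximal solution, it depends continuously on $x$, and $F(u(t))=e^{-t}F(x)$.

For $t\ge0$ the solution stays in $\Omega$ and has speed at most $e^{-t}\|F(x)\|/m$, so it remains in a compact subset of $\Omega_1$. It therefore exists for all $t\ge0$ and converges, uniformly in $x\in\Omega$, to a zero $p(x)$ with $m\|x-p(x)\|\le\|F(x)\|$. This zero lies in the component of $x$. Since $p$ is continuous and the zeros of $F$ are isolated, $p$ is constant on $C$. ∎

**Theorem 3.1.** Let Assumption A hold, and let $\{x_k\}$ be an infinite sequence generated by ROUA. Then

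$$\lim_{k\to\infty}\|F_k\|=0.$$

Moreover, $\{x_k\}$ converges to a solution $x^*$ of (1), the only one in its component of $\Omega$.

**Proof.** By Step 2, $\|F_k\|$ decreases strictly, and summing (3) gives

$$\sum_{k=0}^\infty\Big(\delta_1\alpha_k^2\|F_k\|^2+\delta_2\|x_{k+1}-x_k\|^2\Big)\le\|F_0\|^2. \tag{5}$$

Thus $B_k$ converges to the positive definite matrix $B=B_0+\delta_0^2\sum_{i\ge0}\alpha_i^2F_iF_i^T$.

For $k\ge1$, the norm of $F$ on the segment $[x_k,x_{k+1}]\subset\Omega_1$ is at most $\|F_1\|+M\|x_{k+1}-x_k\|$. By (5), this is less than $\|F_0\|$ for large $k$. So the iterates eventually stay in one component of $\Omega$, where (4) holds. Hence they are bounded, and it remains only to prove $\|F_k\|\to0$.

Suppose that $\lim\|F_k\|>0$. Then $\alpha_k\to0$ by (5). Take a subsequence along which $x_k\to\bar x\in\Omega$. Since $F(\bar x)\ne0$, we have $g:=\nabla\theta(\bar x)=J(\bar x)F(\bar x)\ne0$. Along the subsequence, continuity of $q$ gives

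$$d_k=-B_k^{-1}q(x_k,\alpha_{k-1})\longrightarrow\bar d:=-B^{-1}g.$$

As $t\to0$,

$$\psi(\bar x,\bar d,t)=-2t\,g^TB^{-1}g+o(t),$$

so we can fix $t\in\{1,r,r^2,\dots\}$ with $\psi(\bar x,\bar d,t)<0$. By continuity, $\psi(x_k,d_k,t)<0$ for all large $k$ in the subsequence. Step 2 gives $\alpha_k\ge t$ for these $k$, contradicting $\alpha_k\to0$. ∎

This proves the theorem of [3]. That paper calls $x^*$ the unique solution in $\Omega_1$. Whenever the solution is unique, it is our $x^*$, but Assumption A does not imply uniqueness (Example 4.1).

The same fixed-step argument also gives a rate, which is not stated in [3].

**Corollary 3.1.** Under the hypotheses of Theorem 3.1, there is $\rho\in(0,1)$ such that $\|F_{k+1}\|\le\rho\|F_k\|$ for all large $k$, and $\|x_k-x^*\|=O(\rho^k)$.

**Proof.** Put $J_*=J(x^*)$ and $A=J_*B^{-1}J_*$, which is positive definite. Since $x_k\to x^*$, formula (2) gives $d_k=-B^{-1}J_*F_k+o(\|F_k\|)$. For fixed $t$ it follows that $F(x_k+td_k)=(I-tA)F_k+o(\|F_k\|)$. Hence

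$$\psi(x_k,d_k,t)=-t\,F_k^T(2A-tE)F_k+o(\|F_k\|^2),\qquad E=A^2+\delta_1I+\delta_2J_*B^{-2}J_*.$$

Fix $t\in\{1,r,r^2,\dots\}$ with $2A-tE$ positive definite. Then $\alpha_k\ge t$ for large $k$, and (3) gives the first claim with $\rho=(1-\delta_1t^2)^{1/2}$. The second follows from (4). ∎

**Remark 2.** Failure of the line search can be prevented by shrinking the difference parameter with the trial step, an idea from [2]. Test each $t$ with the direction

$$d(t)=-B_k^{-1}q\big(x_k,\min\{t,\alpha_{k-1}\}\big),$$

and take $d_k=d(\alpha_k)$. Under Assumption A, $g_k=\nabla\theta(x_k)\ne0$ whenever $F_k\ne0$, and $\psi(x_k,d(t),t)/t\to-2g_k^TB_k^{-1}g_k<0$ as $t\to0$. So every search ends. The proof of Theorem 3.1 still applies, because once $\alpha_{k-1}\le t$, the direction tested at the fixed value $t$ is that of Step 1.

## 4. Examples

These examples are not used in the proofs above.

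**Example 4.1.** On $\mathbb R^2$ let

$$F(a,b)=(e^a\cos b-1,\ -e^a\sin b).$$

Its Jacobian is $e^a$ times a symmetric orthogonal matrix. If $\|F_0\|=1/2$, then $1/2\le e^a\le3/2$ on $\Omega$. So Assumption A holds with $\Omega_1=\{|a|<1\}$, $m=1/e$ and $M=e$. Yet every point $(0,2\pi j)$, $j\in\mathbb Z$, solves (1). Thus $\Omega$ is unbounded, the solution is not unique, and (20)–(21) of [3] fail.

Take $x_0=(\ln\frac32,0)$, $B_0=5I$ and $\alpha_{-1}=1$. By induction, $B_k$ is diagonal, $x_k=(a_k,0)$ and $d_k=(-c_k,0)$ with $0<c_k<a_k$. Each $d_k$ is a descent direction for $\theta$, so ROUA generates an infinite sequence. Uniqueness therefore fails even when all hypotheses of the theorem hold.

Now take instead $x_0$ with $F_0=(0,\frac12)$, and $\alpha_{-1}=4\pi$. Periodicity gives $d_0=0$. Then $\psi(x_0,d_0,t)=\delta_1t^2/4>0$ for every $t>0$, and the first line search fails.

**Example 4.2.** Let $F:\mathbb R\to\mathbb R$ be continuously differentiable and nondecreasing, with $F(x)=x$ for $x\ge-1.1$ and $F(x)=-1.2$ for $x\le-2$. Take $x_0=1$, $B_0=1/3$, $\alpha_{-1}=1$, $\delta_1=0.9$ and $\delta_2=0.01$. Assumption A holds with $\Omega_1=(-1.1,1.1)$, and $d_0=-3$.

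With the sign printed in formula (8) of [3], the unit step is accepted, since $1.44-1\le0.9-0.09$. From then on $x_k=-2$, $d_k=0$ and $\alpha_k=1$. Hence $|F_k|=1.2$ for all $k\ge1$.
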